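\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yh}{\widehat{y}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}

\title{The constant term of the minimax uniform regret\\
for sequential linear regression with the square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear regression with the square loss, with $T$ feature vectors in $\R^d$ known beforehand, observations in $[-B,B]$, and unrestricted competitors. \citet{GGHS} placed the minimax regret between $dB^2(\ln(T/d)-\ln\ln T-3)$ and $dB^2(\ln(1+T/d)+1)$. We show that, for every $d$, it equals $dB^2(\ln(T/d)+c_d)+o(1)$, where $c_d$ is given by a variational formula. We solve the variational problem in dimension one, where $c_1\approx-1.5785$, and prove that $-1.58<c_d<-1.5$ in all dimensions. We also improve both of the earlier bounds at every finite horizon. Finally, among forecasters that are affine in the past observations, the best regret is $dB^2\ln(T/(4d))+o(1)$, and the forecaster of \citet{BKMTW} attains it.
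\end{abstract}

\noindent\textbf{Keywords:} online linear regression, minimax regret, fixed design, aggregating algorithm, Brascamp--Lieb inequality

\section{Introduction and setting}

We consider sequential linear regression with beforehand-known features, also called the fixed-design or transductive setting. A learner first receives $x_1,\dots,x_T\in\R^d$. In round $t$, it outputs a prediction $\yh_t\in\R$, which may depend on all the features and on $y_1,\dots,y_{t-1}$. It then sees $y_t\in[-B,B]$. Nothing else is assumed about the data. Performance is measured by the uniform regret
\[
\Reg_T=\sum_{t=1}^T(y_t-\yh_t)^2-L_T^\star,
\qquad\text{where}\qquad
L_t^\star=\min_{u\in\R^d}\sum_{s=1}^t(y_s-u\cdot x_s)^2 .
\]
Our subject is its minimax value,
\[
\Reg^\star_{T,d}=\inf_{\text{forecasters}}\ \sup_{x_1,\dots,x_T\in\R^d}\ \sup_{y_1,\dots,y_T\in[-B,B]}\Reg_T .
\]
This value is proportional to $B^2$, and all proofs are written for $B=1$.

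\paragraph{Notation.}
We set $G_t=\sum_{s\le t}x_sx_s^\top$ and $b_t=\sum_{s\le t}y_sx_s$. When $G_t$ is invertible, $\hth_t=G_t^{-1}b_t$ and $\ell_t=x_t^\top G_t^{-1}x_t$. The differential entropy of a random vector $\theta$ is $H(\theta)$. For $A>0$, we write
\[
\gamma(A)=\erf\bigl(\sqrt{A/2}\bigr)^2,
\qquad\text{so that}\qquad
\Bigl(\int_{-1}^1e^{-Au^2/2}\frac{\mathrm{d}u}{\sqrt{2\pi}}\Bigr)^2=\frac{\gamma(A)}{A}.
\]
Asymptotic statements are for fixed $d$ and $B$.

\paragraph{Earlier works.}
\citet{Vovk} and \citet{AW} obtained regret of order $d\ln T$ against competitors of bounded norm. For $d=1$ and constant features, \citet{TW} found the minimax regret to be $B^2(\ln T-\ln\ln T)+o(1)$. \citet{BKMTW} extended their strategy to general features. The resulting forecaster, called MM, is minimax optimal under a restrictive condition on the features, and its regret was bounded by about $2dB^2\ln T$ for all features. The leading constant was then identified by \citet[Theorems~4 and~7]{GGHS}: for $T\ge8$,
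\begin{equation}\label{eq:old}
\ln\frac Td-3-\ln\ln T\ \le\ \frac{\Reg^\star_{T,d}}{dB^2}\ \le\ \ln\Bigl(1+\frac Td\Bigr)+1 .
\end{equation}
\citet{QRZ} recovered this upper bound by exponential weights with a prior that depends on the features. We know of no sharper bounds than~\eqref{eq:old}. In particular, it was not known whether the worst case has the $-\ln\ln T$ term found for constant features.

For sequentially revealed features, \citet{CQRZ} proved that the worst-case uniform regret is logarithmic if $d=1$ and linear if $d\ge2$. For the logarithmic loss, expansions of the minimax regret up to $o(1)$ are classical \citep{Rissanen}; see \citet{DJS} for recent second-order results with unbounded weights.

\paragraph{Organization of the paper and contributions.}
Section~\ref{sec:finite} improves both sides of~\eqref{eq:old} for all $T$ and $d$. The upper bound comes from a new analysis of MM, and the lower bound no longer has the $\ln\ln T$ term.

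Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which is an expansion of $\Reg^\star_{T,d}$ up to $o(1)$. It replaces the additive constant $+1$ of~\eqref{eq:old} by the optimal constant $c_d$. This constant is explicit for $d=1$. For $d\ge2$, we characterize it exactly but evaluate it only to within $0.08$; Section~\ref{sec:open} states the remaining question. We also find, for every $d$, the optimal constant for affine forecasters. The longer proofs are in Appendices~\ref{app:lower}--\ref{app:affine}. Appendix~\ref{app:facts} states the standard facts (F1)--(F5) that we use.

\section{Finite horizons / Improvements on known results}\label{sec:finite}

\subsection{Upper bound / New analysis of a known forecaster}

The forecaster MM of \citet{BKMTW} predicts $\yh_t=x_t^\top P_tb_{t-1}$, where
\[
P_T=G_T^\dagger,\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t,
\]
and $\dagger$ denotes the pseudoinverse. It has no parameter and does not use $B$.

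\begin{theorem}\label{thm:MM}
Let $n=T/d$. For all $x_1,\dots,x_T\in\R^d$ and $y_1,\dots,y_T\in[-B,B]$, the forecaster MM satisfies
\[
\Reg_T\le dB^2\min\Bigl\{2\ln\Bigl(1+\frac{\sqrt n}{2}\Bigr)+\frac12,\ \ \ln\frac n4+\frac{6}{\sqrt n}\Bigr\}.
\]
\end{theorem}

\begin{remark}
Since $(1+\sqrt n/2)^2\le\frac54(1+n)$, the first term of the minimum is at most $\ln(1+n)+0.73$. The bound is thus always smaller than the upper bound in~\eqref{eq:old}. It also settles a question of \citet[Remark~8]{GGHS}: the factor $2$ in the earlier bound for MM was due to the analysis. Note that MM uses the ordered sequence of features, whereas their forecaster only needs $G_T$ in advance.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:MM}]
Both bounds, including the factor $d$, increase with $d$. After restricting to the span of the features, we may therefore assume that $G_T$ is invertible.

\emph{Step 1: identities.} This step is essentially due to \citet{BKMTW}. Let $h_t=x_t^\top P_tx_t$. The recursion gives
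\[
b_t^\top P_tb_t-b_{t-1}^\top P_{t-1}b_{t-1}=2y_t\yh_t-\yh_t^2+h_ty_t^2 .
\]
As $L_T^\star=\sum_ty_t^2-b_T^\top P_Tb_T$, we get $\Reg_T=\sum_th_ty_t^2\le\sum_th_t$.

Let $Q_t=P_t^{-1}$ and $z_t=x_t/\sqrt{1+h_t}$. By the Sherman--Morrison formula, $Q_t=Q_{t-1}+z_tz_t^\top$. Moreover $z_t^\top Q_{t-1}^{-1}z_t=h_t$. Since $Q_T=G_T=\sum_t(1+h_t)z_tz_t^\top$, we have $Q_0=\sum_th_tz_tz_t^\top$. The $h_t$ are invariant under linear changes of coordinates, so we may take $Q_0=I_d$. Then $\det Q_T=\prod_t(1+h_t)$ and, with $S=\sum_th_t^2$,
\begin{equation}\label{eq:budget}
\sum_{t=1}^Th_t\|z_t\|^2=d,
\qquad
\sum_{t=1}^Th_t\le\ln\det Q_T+\frac S2 .
\end{equation}

\emph{Step 2: a trace potential.} For $\beta\in\{0,1/2\}$, let $f_\beta(q)=\int_1^q\sqrt{1/p-\beta/p^2}\dd p$. This function is concave on $[1,\infty)$. By (F1) and the Cauchy--Schwarz inequality,
\begin{align*}
\Tr f_\beta(Q_t)-\Tr f_\beta(Q_{t-1})\le z_t^\top f_\beta'(Q_{t-1})z_t
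&\le\sqrt{z_t^\top Q_{t-1}^{-1}z_t}\,\sqrt{z_t^\top(I_d-\beta Q_{t-1}^{-1})z_t}\\
&=\sqrt{h_t\|z_t\|^2-\beta h_t^2}.
\end{align*}
Let $q_1,\dots,q_d$ be the eigenvalues of $Q_T$. Summing over $t$ and using~\eqref{eq:budget},
\[
\sum_{i=1}^df_\beta(q_i)\le\sqrt{T(d-\beta S)}.
\]

\emph{Step 3: conclusion.} For $\beta=0$, this reads $\sum_i\sqrt{q_i}\le d(1+\sqrt n/2)$, so $\ln\det Q_T\le2d\ln(1+\sqrt n/2)$. Since $h_t\le\|z_t\|^2$, we also have $S\le d$. The first bound follows from~\eqref{eq:budget}.

For $\beta=1/2$, the inequality $\sqrt{1-u}\ge1-u$ gives $f_{1/2}(q)\ge2\sqrt q-3$. Hence
\[
\frac2{\sqrt n}\sum_{i=1}^d(2\sqrt{q_i}-3)\le2\sqrt{d(d-S/2)}\le2d-\frac S2 .
\]
With~\eqref{eq:budget}, this yields $\sum_th_t\le\sum_i\bigl(\ln q_i-4\sqrt{q_i/n}\bigr)+2d+6d/\sqrt n$. Each term of the sum over $i$ is at most $\ln(n/4)-2$.
\end{proof}

\subsection{Lower bound / Removal of the $\ln\ln T$ term}

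\begin{theorem}\label{thm:lower}
For all $T,d\ge1$, we have $\Reg^\star_{T,d}\ge dB^2\bigl(\ln(T/d)-3\bigr)$.
\end{theorem}

Earlier lower bounds use features of constant length. By the result of \citet{TW}, the term $-\ln\ln T$ is then unavoidable for $d=1$. We use features whose length grows like $\sqrt t$. The regret is related to a mutual information, as is customary in universal coding \citep{CB}.

\begin{lemma}\label{lem:bayes}
Assume that $G_k$ is invertible. Let $\theta$ be a random vector with finite entropy such that $|\theta\cdot x_t|\le\xi_t<1$ for $t\le k$. Given $\theta$, let $y_1,\dots,y_k\in\{-1,1\}$ be independent, with means $\theta\cdot x_t$. Write $\sigma_t=\E(\theta\cdot x_t)^2$, and let $J_t$ be twice the mutual information between $\theta$ and $(y_1,\dots,y_t)$. Then every forecaster satisfies
\[
\E\,\Reg_k\ge\sum_{t=1}^k(1-\xi_t^2)(J_t-J_{t-1})+\sum_{t=1}^k(1-\sigma_t)\,x_t^\top G_k^{-1}x_t .
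\]
Moreover, $J_t\ge2H(\theta)+\ln\det G_t-d\ln(2\pi e)$ whenever $G_t$ is invertible.
\end{lemma}

\begin{proof}
The cumulative loss of $\theta$ exceeds $L_k^\star$ by $(\hth_k-\theta)^\top G_k(\hth_k-\theta)$. Taking expectations,
\begin{equation}\label{eq:decomp}
\E\,\Reg_k=\sum_{t=1}^k\E(\yh_t-\theta\cdot x_t)^2+\sum_{t=1}^k(1-\sigma_t)\,x_t^\top G_k^{-1}x_t .
\end{equation}
The first sum is smallest when $\yh_t$ equals $\bar y_t=\E[y_t\mid y_1,\dots,y_{t-1}]$. The difference $J_t-J_{t-1}$ is twice the expected Kullback--Leibler divergence between the laws on $\{-1,1\}$ with means $\theta\cdot x_t$ and $\bar y_t$. Both means lie in $[-\xi_t,\xi_t]$, and the negative entropy of the law with mean $\mu$ has second derivative $1/(1-\mu^2)$. Thus $(1-\xi_t^2)(J_t-J_{t-1})\le\E(\bar y_t-\theta\cdot x_t)^2$, which proves the first claim.

Conditioning reduces entropy, so $J_t\ge2H(\theta)-2H(\theta-\hth_t)$. The covariance matrix of $\theta-\hth_t$ is at most $G_t^{-1}$, and (F3) gives the second claim.
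\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Appending rounds with $x_t=0$ and $y_t=0$ shows that $\Reg^\star_{T,d}$ is nonnegative and nondecreasing in $T$. We may thus assume $k=\lfloor T/d\rfloor\ge1$. Playing $d$ successive games along the coordinate axes, as in \citet{Vovk}, gives
\begin{equation}\label{eq:blocks}
\Reg^\star_{T,d}\ge d\,\Reg^\star_{\lfloor T/d\rfloor,1}.
\end{equation}
It remains to prove $\Reg^\star_{k,1}\ge\ln(k+1)-3$.

Apply Lemma~\ref{lem:bayes} with $x_t=\xi_t=\sqrt{t/(2k)}$ and $\theta$ uniform on $[-1,1]$. With $c=2\pi e$, we have $J_t\ge\ln\bigl(t(t+1)/(ck)\bigr)$. By summation by parts and $\ln k!\ge k\ln k-k$, the first sum in the lemma equals
\begin{align*}
\frac{J_k}{2}+\frac1{2k}\sum_{t=1}^{k-1}J_t
&\ge\frac12\ln\frac{k+1}{c}+\frac{2\ln k!-k\ln(ck)+\ln c}{2k}\\
&\ge\ln(k+1)-\ln c-1+\frac{\ln c-1}{2k}.
\end{align*}
The second sum equals $8/9-1/(18k)$. The total is at least $\ln(k+1)-\ln c-1/9$, and $\ln c+1/9<3$.
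\end{proof}

\section{Large horizons / Main result}\label{sec:main}

We first define the constant $c_d$. Given $\eps>0$ and vectors $z_1,\dots,z_m$ spanning $\R^d$, let
\[
\Gamma_j=\sum_{i\le j}z_iz_i^\top,\qquad
v_j=z_j^\top(\Gamma_{j-1}+\eps\Gamma_m)^{-1}z_j,\qquad
K=\bigl\{u\in\R^d:\max_j|u\cdot z_j|\le1\bigr\},
\]
and
\begin{equation}\label{eq:F}
F_\eps(z_1,\dots,z_m)=\ln\det\Bigl(\frac dm\Gamma_m\Bigr)
+2\ln\int_K\exp\Bigl(-\frac12\sum_{j=1}^mv_j(u\cdot z_j)^2\Bigr)\frac{\mathrm{d}u}{(2\pi)^{d/2}} .
\end{equation}
This quantity is invariant under invertible linear maps of the $z_j$, and is nondecreasing in $\eps$. We set
\begin{equation}\label{eq:cd}
W_d(\eps)=\frac1d\ \sup_{m}\ \sup_{z_1,\dots,z_m}F_\eps(z_1,\dots,z_m)
\qquad\text{and}\qquad
c_d=\lim_{\eps\downarrow0}W_d(\eps).
\end{equation}

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $B>0$, as $T\to\infty$,
\[
\Reg^\star_{T,d}=dB^2\Bigl(\ln\frac Td+c_d\Bigr)+o(1).
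\]
In dimension one,
\begin{equation}\label{eq:c1}
c_1=\max_{A\ge2}\ \ln\frac{\gamma(A)}{A\,(1+e^{2-A})}\approx-1.5785 .
\end{equation}
In every dimension, $-1.58<c_1\le c_d$ and
\begin{equation}\label{eq:cbar}
c_d\le\int_0^1\inf_{A>0}\Bigl\{Aw+\ln\frac{\gamma(A)}{A^2}\Bigr\}\dd w<-\frac32 .
\end{equation}
\end{theorem}

\begin{remark}[Interpretation]
An observation in $[-1,1]$ with mean $\mu$ has variance at most $1-\mu^2$. Informally, a round of leverage $v$ therefore brings the environment a regret of about $v(1-\mu^2)$. In~\eqref{eq:F}, the exponent collects the shortfalls $v\mu^2$, and $K$ expresses the constraint $|\mu|\le1$. For $d=1$, the asymptotically worst features grow like $\sqrt t$ during roughly the first $42\%$ of the rounds, and are constant afterwards.
\end{remark}

The forecaster behind the upper bound is a variant of the aggregating algorithm \citep{Vovk}. As in \citet{QRZ}, its prior depends on the features. The difference is that this prior has one factor for each round, and the factor is removed when that round is played.

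Take $B=1$ and assume that $G_T$ is invertible. Fix $\eta\in(0,1/2]$, let $\eps=\eta^4/10^4$, and define
\[
\bar v_t=x_t^\top(G_{t-1}+2\eps G_T)^{-1}x_t,\qquad
a_t=\min\{\bar v_t,\eta\eps\},\qquad
p_t(\mu)=a_t\mu^2+\eps(|\mu|-1-\eta)_+^2,
\]
\[
V_t(u)=\sum_{s\le t}(y_s-u\cdot x_s)^2+\sum_{s>t}p_s(u\cdot x_s),
\qquad
Z_t=\int_{\R^d}e^{-V_t(u)/2}\dd u .
\]
These integrals are finite because $a_s>0$ whenever $x_s\ne0$. Write $Z_t(y)$ for the value of $Z_t$ when $y_t=y$. The prediction is
\begin{equation}\label{eq:forecaster}
\yh_t=\text{the point of $[-1,1]$ closest to }\ \frac12\ln\frac{Z_t(1)}{Z_t(-1)} .
\end{equation}
Unlike MM, this forecaster needs to know $B$. We make no claim about its computational cost.

Theorem~\ref{thm:main} rests on three propositions, stated for $B=1$ and proved in Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:constants}.

\begin{proposition}\label{prop:lower}
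For $\eps\in(0,1/4]$,
\[
\liminf_{T\to\infty}\Bigl(\Reg^\star_{T,d}-d\ln\frac Td\Bigr)\ge d\,W_d(\eps)-8d\sqrt\eps .
\]
\end{proposition}

\begin{proposition}\label{prop:upper}
For $\eta\in(0,1/2]$ and $\eps=\eta^4/10^4$,
\[
\limsup_{T\to\infty}\Bigl(\Reg^\star_{T,d}-d\ln\frac Td\Bigr)\le d\,W_d(3\eps)+16\eta d\ln\frac1\eps+2d\ln\frac{1+2\eta}{1-\eta}.
\]
\end{proposition}

\begin{proposition}\label{prop:constants}
The constants defined in~\eqref{eq:cd} satisfy~\eqref{eq:c1} and~\eqref{eq:cbar}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps\to0$ in Proposition~\ref{prop:lower} and $\eta\to0$ in Proposition~\ref{prop:upper}. This shows that $\Reg^\star_{T,d}-d\ln(T/d)$ tends to $dc_d$, which is finite by Theorems~\ref{thm:MM} and~\ref{thm:lower}. Inequality~\eqref{eq:blocks} then gives $c_d\ge c_1$. Proposition~\ref{prop:constants} gives~\eqref{eq:c1} and~\eqref{eq:cbar}. Finally, the choice $A=3.3$, for which $\erf(\sqrt{A/2})>0.9307$, shows that $c_1>-1.58$.
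\end{proof}

Call a forecaster \emph{affine} if each $\yh_t$ is an affine function of $y_1,\dots,y_{t-1}$, with coefficients that may depend on $B$ and on all the features. This class contains MM, the Vovk--Azoury--Warmuth forecaster, and the forecasters of \citet{GGHS}. The next result is proved in Appendix~\ref{app:affine}.

\begin{theorem}\label{thm:affine}
For every $d\ge1$, the minimax uniform regret over affine forecasters equals $dB^2\ln\bigl(T/(4d)\bigr)+o(1)$, and MM attains it.
\end{theorem}

Since $3/2-\ln4>0.11$, affine forecasters miss the minimax regret by more than $0.11\,dB^2$ when $T$ is large.

\subsection{Open question / Does $c_d$ depend on the dimension?}\label{sec:open}

We have not been able to decide whether $c_d=c_1$ for all $d$. Equality would mean that $d$ one-dimensional games along the coordinate axes form an asymptotically worst case. Our proof of~\eqref{eq:cbar} loses at one step: it bounds the entropy of each projection $\theta\cdot z_j$ in terms of its variance separately, although all these projections come from one random vector $\theta$.

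\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The environment starts with the observations of Lemma~\ref{lem:bayes}, on short features. It then draws each observation with mean equal to the current least-squares prediction. This second phase is a regression analogue of the P\'olya urn underlying the lower bound of \citet{Vovk}.

\begin{lemma}\label{lem:urn}
Let $\theta$ be a random vector such that $|\theta\cdot x_t|\le1-\delta$ for all $t\le T$, where $\delta>0$. Let $\sigma_t=\E(\theta\cdot x_t)^2$. Assume that $G_k$ is invertible, and let $\zeta=\max_{t\le T}x_t^\top G_k^{-1}x_t$. Draw $y_1,\dots,y_k$ as in Lemma~\ref{lem:bayes}. The remaining observations can be drawn so that every forecaster satisfies
\[
\E\,\Reg_T\ge\E\,\Reg_k+\sum_{t=k+1}^T\ell_t(1-\sigma_t-2\zeta)-4T^2e^{-\delta^2/(4\zeta)} .
\]
\end{lemma}

\begin{proof}
For $t>k$, let $\mu_t=\hth_{t-1}\cdot x_t$. Let $\tau$ be the first such round with $|\mu_t|>1$, and $\tau=\infty$ if there is none. For $k<t<\tau$, draw $y_t\in\{-1,1\}$ with mean $\mu_t$, given $\theta$ and the past. For $t\ge\tau$, set $y_t=0$.

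Define $e_s=y_s-\theta\cdot x_s$ for $s\le k$, and $e_s=(y_s-\mu_s)\mathbf 1_{\{s<\tau\}}$ for $s>k$. Given $\theta$, these are martingale differences, each lying in a predictable interval of length $2$. By (F2), on the event $\{\tau\ge t\}$,
\[
\mu_t=\theta\cdot x_t+D_t,\qquad\text{where}\qquad
D_t=\sum_{s<t}\bigl(x_t^\top G_{\max\{s,k\}}^{-1}x_s\bigr)e_s .
\]
The squared coefficients with $s\le k$ sum to $x_t^\top G_k^{-1}x_t\le\zeta$. Those with $s>k$ also sum to at most $\zeta$, because $G_s^{-1}x_sx_s^\top G_s^{-1}\preceq G_{s-1}^{-1}-G_s^{-1}$. Orthogonality of the increments and the Azuma--Hoeffding inequality give
\[
\E\bigl[\mu_t^2\mathbf 1_{\{\tau>t\}}\bigr]\le\sigma_t+2\zeta,
\qquad
\P(\tau\le T)\le\sum_{t>k}\P(|D_t|>\delta)\le2Te^{-\delta^2/(4\zeta)} .
\]

On the predictable event $\{\tau>t\}$, the conditional expected loss of the forecaster in round $t$ is at least $1-\mu_t^2$. By (F2), the conditional expectation of $L_t^\star-L_{t-1}^\star$ is $(1-\ell_t)(1-\mu_t^2)$. The rounds from $\tau$ on decrease the regret by at most $L_T^\star\le T$ in total. Therefore
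\[
\E\,\Reg_T\ge\E\,\Reg_k+\sum_{t>k}\ell_t\,\E\bigl[(1-\mu_t^2)\mathbf 1_{\{\tau>t\}}\bigr]-T\,\P(\tau\le T),
\]
and the claim follows since $\ell_t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix spanning vectors $z_1,\dots,z_m$, a number $\delta\in(0,1)$, and a random vector $\theta\in(1-\delta)K$ with finite entropy. Let $N$ be a large integer and $N'=\lceil\sqrt{2\eps}\,N\rceil\le N$. We build $T=m(N+N')$ features in two parts.
\begin{itemize}
\item First come $N'$ passes. Pass $i$ consists of $\sqrt{i/N}\,z_1,\dots,\sqrt{i/N}\,z_m$.
\item Then come $m$ blocks. Block $j$ consists of $N$ copies of $z_j$.
\end{itemize}
After pass $i$, the Gram matrix is $i(i+1)\Gamma_m/(2N)$. After the last pass it is at least $\eps N\Gamma_m$.

Let $k$ be the last round of pass $\lceil N^{3/4}\rceil$. Up to round $k$, we have $|\theta\cdot x_t|\le\xi$ with $\xi^2=O(N^{-1/4})$. Lemma~\ref{lem:bayes} gives
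\begin{equation}\label{eq:start}
\E\,\Reg_k\ge(1-\xi^2)\bigl(2H(\theta)+\ln\det G_k-d\ln(2\pi)\bigr).
\end{equation}
The factor $1-\xi^2$ changes the right-hand side by $O(N^{-1/4}\ln N)=o(1)$.

We now apply Lemma~\ref{lem:urn}. Here $\zeta\le2/\sqrt N$, so its last term is $o(1)$. For $t>k$, we have $\ell_t\le\zeta$, and (F2) gives
\[
(1-\zeta)\ln\frac{\det G_t}{\det G_{t-1}}\le\ell_t\le\ln\frac{\det G_t}{\det G_{t-1}} .
\]
By the left inequality, $\sum_{t>k}\ell_t(1-2\zeta)\ge\ln\det G_T-\ln\det G_k-o(1)$.

The right inequality controls $\sum_{t>k}\ell_t\sigma_t$. A pass $i\ge2$ contributes at most
\[
\frac iN\,d\ln\frac{i+1}{i-1}\le\frac{4d}N .
\]
Block $j$ starts from a Gram matrix that is at least $N(\Gamma_{j-1}+\eps\Gamma_m)$. Its $\ell_t$ thus sum to at most $\ln(1+v_j)\le v_j$, and it contributes at most $v_j\,\E(\theta\cdot z_j)^2$.

Finally, $G_T\succeq N\Gamma_m$, so that
\[
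\ln\det G_T\ge d\ln\frac Td+\ln\det\Bigl(\frac dm\Gamma_m\Bigr)-\frac{dN'}{N}.
\]
We collect these bounds and use $5\sqrt2<8$:
\begin{equation}\label{eq:lowergeneral}
\liminf_{T\to\infty}\Bigl(\Reg^\star_{T,d}-d\ln\frac Td\Bigr)\ge
\ln\det\Bigl(\frac dm\Gamma_m\Bigr)+2H(\theta)-d\ln(2\pi)-\sum_{j=1}^mv_j\,\E(\theta\cdot z_j)^2-8d\sqrt\eps .
\end{equation}
The lower limit may be taken over all $T$, because $\Reg^\star_{T,d}$ is nondecreasing in $T$ and the ratio of consecutive horizons in the construction tends to $1$.

Take $\theta=(1-\delta)\theta'$, where $\theta'$ has density on $K$ proportional to the integrand of~\eqref{eq:F}. By (F3), as $\delta\to0$, the right-hand side of~\eqref{eq:lowergeneral} tends to $F_\eps(z_1,\dots,z_m)-8d\sqrt\eps$. We conclude by taking the supremum over $m$ and the $z_j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{The regret of the forecaster~\eqref{eq:forecaster}}

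The function $\Psi$ below is the slack in Hoeffding's lemma. We use this slack to pay for the removal of $p_t$.

\begin{lemma}\label{lem:slack}
Let $Y\in\{-1,1\}$ have mean $\yh\in[-1,1]$. Set $\omega=(\yh^2-2\eta)_+$ and $\Psi(\Delta)=\Delta^2-2\ln\E\,e^{(Y-\yh)\Delta}$. Then, for all $\Delta\in\R$,
\[
p_t(\yh+\Delta)-\Psi(\Delta)\le\omega\bigl(a_t-\min\{\Delta^2,\eps\}\bigr)+5\eta a_t .
\]
\end{lemma}

\begin{proof}
Let $q(s)=\E[Ye^{sY}]/\E[e^{sY}]$. Then $q(s)=\tanh(s+\operatorname{artanh}\yh)$ if $|\yh|<1$, and $q(s)=\yh$ otherwise. We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''=2q^2$, so
\[
\Psi(\Delta)=2\int_0^\Delta(\Delta-s)\,q(s)^2\dd s .
\]

\emph{Case $|\Delta|\le\eta$.} As $q$ is $1$-Lipschitz, $q(s)^2\ge\omega$ for $|s|\le\eta$. Hence $\Psi(\Delta)\ge\omega\Delta^2$. The second term of $p_t(\yh+\Delta)$ vanishes, and $(\yh+\Delta)^2\le\yh^2+3\eta\le\omega+5\eta$. The claim follows.

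\emph{Case $|\Delta|>\eta$.} The set where $|q|<\eta/12$ has length at most $2\operatorname{artanh}(\eta/12)\le\eta/4$. Thus $|q|\ge\eta/12$ on a subset of measure at least $|\Delta|/4$ of the segment between $0$ and $\Delta/2$. It follows that $\Psi(\Delta)\ge\eta^2\Delta^2/576$. On the other hand, $|\yh+\Delta|\le2|\Delta|/\eta$, so
\[
p_t(\yh+\Delta)\le2\eps(\yh+\Delta)^2\le8\cdot10^{-4}\,\eta^2\Delta^2 .
\]
The left-hand side of the claim is therefore at most $-\eps$, while its right-hand side is at least $-\eps$.
\end{proof}

\begin{lemma}\label{lem:regret}
If $G_T$ is invertible, the forecaster~\eqref{eq:forecaster} satisfies, for all $y_1,\dots,y_T\in[-1,1]$,
\[
\Reg_T\le\ln\det G_T+2\ln Z_0-d\ln(2\pi)+16\eta d\ln(1/\eps).
\]
\end{lemma}

\begin{proof}
Fix a round $t$ and let $U=V_{t-1}/2$. Let $\theta$ have density $e^{-U}/Z_{t-1}$, and set $\Delta=\theta\cdot x_t-\yh_t$. Let $g$ be $\Delta$ clipped to $[-\sqrt\eps,\sqrt\eps]$.

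\emph{Step 1: $\E g^2\ge(1-2\eta)a_t$.} This is a truncated Cram\'er--Rao inequality. We may assume $\E g^2<a_t$. Then $x_t\ne0$, and $\P(|\Delta|\ge\sqrt\eps)\le a_t/\eps\le\eta$.

The function $U$ grows quadratically and has a Lipschitz gradient. Almost everywhere, its Hessian is at most $M=G_{t-1}+2\eps G_T$. Let $\nu=M^{-1}x_t$. Two integrations by parts give
\[
\E\bigl[g\;\nu\cdot\nabla U(\theta)\bigr]=\bar v_t\,\P(|\Delta|<\sqrt\eps),
\qquad
\E\bigl(\nu\cdot\nabla U(\theta)\bigr)^2=\E\bigl[\nu^\top\nabla^2U(\theta)\,\nu\bigr]\le\bar v_t .
\]
By the Cauchy--Schwarz inequality, $\E g^2\ge(1-\eta)^2\bar v_t\ge(1-2\eta)a_t$.

\emph{Step 2: one round.} Consider
\[
\varphi(y)=(y-\yh_t)^2+2\ln\frac{Z_t(y)}{Z_{t-1}}
=2\ln\E\exp\Bigl((y-\yh_t)\Delta-\frac{\Delta^2}2+\frac{p_t(\yh_t+\Delta)}2\Bigr).
\]
This function is convex, so its maximum over $[-1,1]$ is reached at an endpoint. By~\eqref{eq:forecaster}, either $\varphi(1)=\varphi(-1)$, or $\yh_t$ is the endpoint at which $\varphi$ is larger. In both cases the maximum equals $\E\varphi(Y)$, where $Y\in\{-1,1\}$ has mean $\yh_t$. By Jensen's inequality in $Y$ and Lemma~\ref{lem:slack},
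\[
\max_{[-1,1]}\varphi\le2\ln\E\exp\Bigl(\frac{p_t(\yh_t+\Delta)-\Psi(\Delta)}2\Bigr)
\le(\omega+5\eta)a_t+2\ln\E\,e^{-\omega g^2/2}.
\]
We have $e^{-s}\le1-(1-\eps)s$ for $s\in[0,\eps]$. The last term is thus at most $-(1-\eps)\,\omega\,\E g^2$. With Step~1, we get $\varphi(y_t)\le(7\eta+\eps)a_t\le8\eta a_t$.

\emph{Step 3: summation.} We have shown that
\[
\sum_{t=1}^T(y_t-\yh_t)^2\le2\ln Z_0-2\ln Z_T+8\eta\sum_{t=1}^Ta_t .
\]
The integral $Z_T$ is Gaussian, and $2\ln Z_T=-L_T^\star+d\ln(2\pi)-\ln\det G_T$. Finally, $a_t\le\min\{\bar v_t,1\}\le2\ln(1+\bar v_t)$, and telescoping the determinants gives
\[
\sum_{t=1}^T\ln(1+\bar v_t)=d\ln\Bigl(1+\frac1{2\eps}\Bigr)\le d\ln\frac1\eps . \qedhere
\]
\end{proof}

\subsection{From the integral $Z_0$ to the variational formula}

If $G_T$ is singular, Theorem~\ref{thm:MM} on the span of the features gives a regret of at most $(d-1)\ln T+O(1)$. We may thus restrict attention to invertible $G_T$. After a change of coordinates, $G_T=(T/d)I_d$. Let $\kappa=(1+2\eta)/(1-\eta)$. By Lemma~\ref{lem:regret}, it suffices to prove that
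\begin{equation}\label{eq:goal}
2\ln Z_0-d\ln(2\pi)\le d\,W_d(3\eps)+2d\ln\kappa+o(1)
\end{equation}
along any sequence of designs for which $T\to\infty$ and $Z_0$ stays bounded away from $0$. Constants below may depend on $d$, on $\eta$ and on this lower bound, but not on $T$.

\emph{Step 1: a convex body carrying most of the integral.} The function $V_0$ is convex, even and nonnegative, with $V_0(0)=0$. Let $C=\{u:V_0(u)\le\sqrt T\}$. Since $V_0(2u)\ge2V_0(u)$,
\begin{equation}\label{eq:tail}
\int_{\R^d\setminus C}e^{-V_0/2}\le e^{-\sqrt T/4}\int_{\R^d}e^{-V_0/4}\le2^de^{-\sqrt T/4}Z_0 .
\end{equation}
In particular, the volume of $C$ is bounded away from $0$. Summing the inequality $\mu^2\le2(|\mu|-2)_+^2+8$ at $\mu=u\cdot x_t$ gives
\[
\frac Td\|u\|^2\le\frac2\eps V_0(u)+8T,
\]
so $C$ lies in a ball of fixed radius. These two facts bound the width of $C$ from below in every direction. Being symmetric and convex, $C$ contains a centered ball of fixed radius $r_0>0$.

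\emph{Step 2: discarding some rounds.} Take an $\eta r_0$-net $\mathcal N\subset C$ of $C$, with $|\mathcal N|=O(1)$. Let $n_t=\max_{u\in\mathcal N}|u\cdot x_t|$ and $\bar n_t=\max_{u\in C}|u\cdot x_t|$. Then $r_0\|x_t\|\le\bar n_t\le n_t+\eta r_0\|x_t\|$, so
\begin{equation}\label{eq:net}
r_0\|x_t\|\le\bar n_t\le\frac{n_t}{1-\eta}.
\end{equation}
Call round $t$ \emph{bad} if $n_t>1+2\eta$, and \emph{good} otherwise. In a bad round, $n_t-1-\eta\ge\eta n_t/2$. Therefore
\[
\frac{\eps\eta^2}{4}\sum_{t\text{ bad}}n_t^2\le\sum_{u\in\mathcal N}V_0(u)=O(\sqrt T).
\]
By~\eqref{eq:net}, the Gram matrix $G^{\rm bad}$ of the bad rounds satisfies $G^{\rm bad}\preceq O(T^{-1/2})\,G_T$.

\emph{Step 3: comparison.} Set $z_t=x_t/\kappa$ in good rounds and $z_t=0$ in bad rounds. Let $\Gamma_t$, $v_t$ and $K$ be the objects that define $F_{3\eps}(z_1,\dots,z_T)$. By~\eqref{eq:net}, $C\subset K$. By Step~2, $\ln\det(d\,\Gamma_T/T)=-2d\ln\kappa+o(1)$ and, for large $T$,
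\[
\kappa^2(\Gamma_{t-1}+3\eps\Gamma_T)\succeq G_{t-1}+3\eps G_T-(1+3\eps)G^{\rm bad}\succeq G_{t-1}+2\eps G_T .
\]
Thus $v_t\le\bar v_t$. In good rounds, $\|x_t\|\le\kappa/r_0$, so $\bar v_t=O(1/T)$ and $a_t=\bar v_t$ for large $T$. Consequently $\sum_tv_t(u\cdot z_t)^2\le V_0(u)$ for all $u$, and
\[
d\,W_d(3\eps)\ge F_{3\eps}(z_1,\dots,z_T)\ge-2d\ln\kappa+2\ln\int_Ce^{-V_0/2}-d\ln(2\pi)+o(1).
\]
Together with~\eqref{eq:tail}, this proves~\eqref{eq:goal}, and hence Proposition~\ref{prop:upper}. \qed

\section{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

\subsection{Lower bound on $c_1$}\label{app:ramp}

Fix $A\ge2$ and $\eps>0$. Let $s_0=2/(1+e^{A-2})\in(0,1]$ and $f(s)=\min\{s/s_0,1\}$. Take $z_j=\sqrt{f(j/m)}$, so that $K=[-1,1]$. As $m\to\infty$, convergence of Riemann sums gives $\Gamma_m/m\to1-s_0/2=1/(1+e^{2-A})$ and
\[
\lim_{m\to\infty}\sum_{j=1}^mv_jz_j^2\le\int_0^1\frac{f(s)^2}{\int_0^sf}\dd s=2+\ln\frac{2-s_0}{s_0}=A .
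\]
Hence $W_1(\eps)\ge\ln\bigl(\gamma(A)/A\bigr)-\ln(1+e^{2-A})$, and the same holds for $c_1$.

\subsection{Upper bounds}

Fix $\eps\in(0,1)$ and spanning vectors $z_1,\dots,z_m$. Deleting a null vector increases $F_\eps$, so we assume that there is none. Let $\theta$ have density on $K$ proportional to the integrand of~\eqref{eq:F}. Let
\[
\sigma_j=\E(\theta\cdot z_j)^2\qquad\text{and}\qquad r_j=\frac{e^{2H(\theta\cdot z_j)}}{2\pi e}
\]
be the variance and the entropy power of $\theta\cdot z_j$. With $\lambda=d/m$, (F3) gives
\[
F_\eps=\ln\det(\lambda\Gamma_m)+2H(\theta)-d\ln(2\pi)-\sum_{j=1}^mv_j\sigma_j .
\]
Let $\mathcal S=\{(s\sigma_j,sr_j):0<s\le1,\ 1\le j\le m\}$. Each $(\sigma,r)\in\mathcal S$ consists of the variance and the entropy power of a centered variable with values in $[-1,1]$. By (F3) again,
\begin{equation}\label{eq:maxent}
\ln r\le A\sigma+\ln\frac{\gamma(A)}A-1\qquad\text{for all $(\sigma,r)\in\mathcal S$ and $A>0$.}
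\end{equation}

\emph{Step 1: choice of coordinates.} We combine John's theorem with the Brascamp--Lieb inequality, a method due to \citet{Ball}. Apply (F4) to the vectors $z_j/\sqrt{r_j}$. We transform $\theta$ by the inverse transpose map, so that the variables $\theta\cdot z_j$ do not change. In the new coordinates, $\|z_j\|^2\le r_j$ for all $j$. Each $\theta\cdot z_j/\sqrt{r_j}$ has entropy $\frac12\ln(2\pi e)$, so (F5) gives $2H(\theta)\le d\ln(2\pi e)$. Hence
\begin{equation}\label{eq:john}
F_\eps\le d+\ln\det(\lambda\Gamma_m)-\sum_{j=1}^mv_j\sigma_j .
\end{equation}

\emph{Step 2: a trace potential.} For $g>0$, let
\[
\psi(g)=\inf_{(\sigma,r)\in\mathcal S}\Bigl(\frac\sigma g+\frac1r\Bigr),
\qquad
\Phi(g)=\int_0^g\psi .
\]
The function $\psi$ is nonincreasing, and it is continuous because it is concave in $1/g$. For $\alpha\in(0,1]$, multiplying the pairs by $\sqrt\alpha$ shows that $\psi(\alpha g)\le\psi(g)/\sqrt\alpha$. Thus $\Phi$ is finite, nondecreasing and concave, and $\Phi(\alpha g)\le\sqrt\alpha\,\Phi(g)$.

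Let $M_j=\lambda(\Gamma_j+\eps\Gamma_m)$, so that $v_j=\lambda z_j^\top M_{j-1}^{-1}z_j$. By $\|z_j\|^2\le r_j$ and (F1),
\[
v_j\sigma_j+\lambda\ge\lambda z_j^\top\Bigl(\sigma_jM_{j-1}^{-1}+\frac{I_d}{r_j}\Bigr)z_j
\ge\lambda z_j^\top\psi(M_{j-1})z_j\ge\Tr\Phi(M_j)-\Tr\Phi(M_{j-1}).
\]
We sum over $j$ and substitute in~\eqref{eq:john}. With $g_1,\dots,g_d$ the eigenvalues of $\lambda\Gamma_m$, this gives
\[
F_\eps\le2d+\sum_{i=1}^d\bigl(\ln g_i-\Phi(g_i)+\Phi(\eps g_i)\bigr).
\]
Moreover, $\Phi(g)-\Phi(\eps g)\ge(1-\sqrt\eps)\,\Phi(g)\ge\Phi\bigl((1-\sqrt\eps)^2g\bigr)$.

For $w\in(0,1)$, let $\rho(w)=\sup_{(\sigma,r)\in\mathcal S}r(w-\sigma)$, which is positive. If $u\ge\rho(w)$, then $u\psi(u)\ge w$. Therefore $u\psi(u)\ge\int_0^1\mathbf 1_{\{u\ge\rho(w)\}}\dd w$. Integrating against $\mathrm{d}u/u$ gives $\Phi(g)\ge\ln g-\int_0^1\ln\rho(w)\dd w$ for all $g>0$. Altogether,
\begin{equation}\label{eq:rho}
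\frac{F_\eps}{d}\le2+\int_0^1\ln\rho(w)\dd w-2\ln(1-\sqrt\eps).
\end{equation}

\emph{Step 3: any dimension.} For $\sigma<w$, add the inequality $\ln(w-\sigma)\le A(w-\sigma)-1-\ln A$ to~\eqref{eq:maxent}. This gives $2+\ln\rho(w)\le Aw+\ln(\gamma(A)/A^2)$ for every $A>0$. Letting $\eps\to0$ in~\eqref{eq:rho} proves the first inequality of~\eqref{eq:cbar}.

For the second one, take $A=2/w$. By Jensen's inequality, the integral in~\eqref{eq:cbar} is at most
\[
-\ln4+2\int_0^1\ln\erf(w^{-1/2})\dd w\le-\ln4+2\ln\int_0^1\erf(w^{-1/2})\dd w .
\]
By Fubini's theorem and an integration by parts,
\[
1-\int_0^1\erf(w^{-1/2})\dd w=\frac2{\sqrt\pi}\int_1^\infty\Bigl(1-\frac1{u^2}\Bigr)e^{-u^2}\dd u
=3\bigl(1-\erf(1)\bigr)-\frac{2}{e\sqrt\pi}>0.0567 .
\]
Finally, $-\ln4+2\ln(0.9433)<-1.502$.

\emph{Step 4: dimension one.} All the variables $\theta\cdot z_j$ are now multiples of the one with the largest $|z_j|$. Let $(\sigma,r)$ be the pair of that variable, so that $\mathcal S=\{(s\sigma,sr):0<s\le1\}$. Its density is symmetric and unimodal on $[-1,1]$, hence $\sigma\le1/3$. Maximizing over $s$ gives $\rho(w)=rw^2/(4\sigma)$ for $w\le2\sigma$, and $\rho(w)=r(w-\sigma)$ otherwise. Thus
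\[
2+\int_0^1\ln\rho(w)\dd w=\ln r+1-2\sigma+\sigma\ln\sigma+(1-\sigma)\ln(1-\sigma).
\]
Apply~\eqref{eq:maxent} with $A=2+\ln\bigl((1-\sigma)/\sigma\bigr)\ge2$. The last display is then at most
\[
\ln\frac{\gamma(A)}{A}+\ln(1-\sigma)=\ln\frac{\gamma(A)}{A\,(1+e^{2-A})}.
\]
With~\eqref{eq:rho} and Appendix~\ref{app:ramp}, this proves~\eqref{eq:c1}. \qed

\section{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

The upper bound is given by Theorem~\ref{thm:MM}. For the lower bound, \eqref{eq:blocks} remains valid for affine forecasters: once the observations of the earlier games are fixed, the forecaster is affine in those of the current game. We may therefore take $d=1$.

We repeat the construction of Appendix~\ref{app:lower} with $z_j=\sqrt{j/m}$ and with $\theta$ uniform on $\{-\sqrt\sigma,\sqrt\sigma\}$, where $\sigma=1/2$. Lemma~\ref{lem:urn} and identity~\eqref{eq:decomp} do not require $\theta$ to have a density, so only~\eqref{eq:start} has to be replaced. If $t\le k$ and $\yh_t=\alpha+\sum_{s<t}\beta_sy_s$, then
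\begin{align*}
\E(\yh_t-\theta x_t)^2
&=\alpha^2+\sigma\Bigl(\sum_{s<t}\beta_sx_s-x_t\Bigr)^2+\sum_{s<t}\beta_s^2(1-\sigma x_s^2)\\
&\ge(1-\xi^2)\,\frac{\sigma x_t^2}{1+\sigma G_{t-1}}
\ge(1-\xi^2)\ln\frac{1+\sigma G_t}{1+\sigma G_{t-1}} .
\end{align*}
The first inequality follows from $1-\sigma x_s^2\ge1-\xi^2$ and a minimization over the $\beta_s$. By~\eqref{eq:decomp}, $\E\,\Reg_k\ge(1-\xi^2)\bigl(\ln(\sigma G_k)+1\bigr)$. This is~\eqref{eq:start} with $\ln(2\pi e\sigma)$ in place of $2H(\theta)$.

For affine forecasters, \eqref{eq:lowergeneral} therefore holds with the right-hand side
\[
\ln\frac{\Gamma_m}m+\ln\sigma+1-\sigma\sum_{j=1}^mv_jz_j^2-8\sqrt\eps .
\]
By Appendix~\ref{app:ramp} with $A=2$, its limit as $m\to\infty$ is at least $-\ln4-8\sqrt\eps$. We let $\eps\to0$. \qed

\section{Some standard facts}\label{app:facts}

\begin{description}
\item[(F1) Klein's inequality.] Let $Q$ be symmetric, and let $f$ be concave and $C^1$ on an interval containing the spectra of $Q$ and $Q+zz^\top$. Then $\Tr f(Q+zz^\top)-\Tr f(Q)\le z^\top f'(Q)z$.

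\item[(F2) Recursive least squares.] If $G_{t-1}$ is invertible and $\mu_t=\hth_{t-1}\cdot x_t$, then
\begin{gather*}
\frac{\det G_{t-1}}{\det G_t}=1-\ell_t,\qquad
G_{t-1}^{-1}-G_t^{-1}=\frac{G_t^{-1}x_tx_t^\top G_t^{-1}}{1-\ell_t},\\
\hth_t=\hth_{t-1}+(y_t-\mu_t)\,G_t^{-1}x_t,\qquad
L_t^\star-L_{t-1}^\star=(1-\ell_t)(y_t-\mu_t)^2 .
\end{gather*}

\item[(F3) Gibbs' inequality.] If $\theta$ takes values in $K\subset\R^d$, then $H(\theta)-\E\,U(\theta)\le\ln\int_Ke^{-U}$ whenever these quantities are finite. Equality holds when the density of $\theta$ on $K$ is proportional to $e^{-U}$. In particular, a random vector with covariance matrix at most $\Sigma$ has entropy at most $\frac12\ln\det(2\pi e\Sigma)$.

\item[(F4) John's theorem] \citep{John}. Let finitely many vectors span $\R^d$. There are an invertible linear map and weights $\alpha_j\ge0$ such that the images $u_j$ of these vectors satisfy $\|u_j\|\le1$ and $\sum_j\alpha_ju_ju_j^\top=I_d$, with $\alpha_j=0$ unless $\|u_j\|=1$. In particular, $\sum_j\alpha_j=d$.

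\item[(F5) Geometric Brascamp--Lieb inequality, entropy form] \citep{CCE}. Let unit vectors $u_j$ and weights $\alpha_j>0$ satisfy $\sum_j\alpha_ju_ju_j^\top=I_d$. Then $H(\theta)\le\sum_j\alpha_jH(\theta\cdot u_j)$ for every random vector $\theta$ with a bounded, compactly supported density.
\end{description}

\end{document}
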